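# Pricing for Patient Buyers: A Direct Proof of the Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices in advance to $T$ buyers, each of whom may wait up to $\tau$ days for a discount. Feldman, Koren, Livni, Mansour and Zohar stated that the optimal regret over a fixed price grid is $\Theta(\tau^{1/3}T^{2/3})$. Their lower bound is too strong by a logarithmic factor: the true rate is $\tau^{1/3}(T/\log(8T/\tau))^{2/3}$. We give a short proof of this sharp lower bound for all grids and all $1\le\tau\le T$. It uses one random stream of buyers and no reduction from bandit problems.

## 1 Introduction

A seller who wants to learn the best price has to experiment, and patient buyers make experiments expensive. When a discount is announced, some buyers who would have paid the full price wait for it. Feldman et al. [7] introduced a model of this effect. Their main result is an $O(\tau^{1/3}T^{2/3})$ bound on the regret, together with a lower bound of the same order.

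The lower bound is the difficult half. Its proof simulates a pricing problem with switching costs by one with patient buyers. It then simulates a multi-armed bandit (MAB) with switching costs by that pricing problem. Finally, it invokes the MAB lower bound of Dekel et al. [6].

The last step drops a logarithm. Dekel et al. prove $\Omega(T^{2/3}/\log T)$, but [7, Theorem 5] quotes $\Omega(T^{2/3})$. This cannot be repaired: **the lower bound of [7] is false as printed, so we prove the strongest true version instead.** Our contributions are as follows.

(i) We prove the lower bound $\Omega\big(\tau^{1/3}(T/\log(8T/\tau))^{2/3}\big)$ directly. Two short lemmas replace both reductions and the bandit theorem. The only outside tools are the chain rule for relative entropy and Pinsker's inequality.

(ii) We show that a seller with two positive prices can attain this rate. This refutes the printed statement and shows that (i) loses only a constant. The argument is separate, and (i) does not depend on it.

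Section 2 gives the model and the statements. Section 3 proves the upper bound of [7], Section 4 proves (i), and Section 5 proves (ii).

### 1.1 Related work

Kleinberg and Leighton [9] studied regret in posted pricing with impatient buyers. Koren, Livni and Mansour [10] extended the upper bound of [7] to a continuum of prices, up to logarithmic factors. They rely on [7] for the lower bound with patient buyers.

Our lower bound borrows two ideas. Feldman et al. [7] penalize discounts by mixing patient high-value buyers with impatient low-value ones. Dekel et al. [6], building on [5], hide a small gap behind a multi-scale random walk, and we use their walk and their way of counting informative increments. What we add is a single rule for generating buyers that serves both purposes, and a staggering of the two demands that gives the exact dependence on $\tau$.

Gan [8] recently showed that the minimax regret of MAB with switching costs is $\Theta((T/\log T)^{2/3})$ for a fixed number of arms. The exponent of the logarithm is due to that work. Substituting Gan's theorem for that of [6] corrects the argument of [7], but keeps both reductions and a separate bandit lower bound. Section 5.2 is a shortened two-armed version of Gan's algorithm.

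## 2 Setup and Main Results

Fix integers $n\ge2$ and $1\le\tau\le T$ (our $\tau$ is the $\hat\tau$ of [7]). Prices lie in $P=\{0,\frac1n,\dots,1\}$. Buyer $t\in\{1,\dots,T\}$ has a value $v_t\in[0,1]$ and a patience $\tau_t\in\{0,\dots,\tau\}$, all fixed before play begins. She finds the earliest minimum among $p_t,\dots,p_{t+\tau_t}$, and buys on that day if the price is at most $v_t$.

The seller posts $p_1,\dots,p_\tau$ at the outset. In round $t$ he posts $p_{t+\tau}$ and then observes the revenue $R_t$ of day $t$. Writing $g_t(p)=p\,\mathbf 1\{p\le v_t\}$, his regret is

$$\max_{p\in P}\sum_{t=1}^T g_t(p)-\mathbb E\sum_{t=1}^T R_t .$$

A buyer who sees a constant price buys on arrival or never. Hence, ignoring indices below 1,

$$p_{t-\tau}=\dots=p_{t+\tau}=p\quad\Longrightarrow\quad R_t=g_t(p).\tag{1}$$

### 2.1 Main Results

Throughout, $L=\log_2(8T/\tau)$.

**Theorem 1** ([7]). *The seller of Section 3 has regret at most $10(\tau n\ln n)^{1/3}T^{2/3}$ on every sequence of buyers.*

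**Theorem 2.** *For all $n\ge2$ and $1\le\tau\le T$, every randomized seller has regret at least $\frac1{900}\,\tau^{1/3}(T/L)^{2/3}$ on some sequence of buyers.*

**Theorem 3.** *For $n=2$ and all $1\le\tau\le T$, some seller has regret at most $C\tau^{1/3}(T/L)^{2/3}$ on every sequence of buyers, where $C$ is an absolute constant.*

Theorem 2 of [7] asserts our Theorem 2, up to a constant, with $L$ omitted. Theorem 3 contradicts that assertion already for $\tau=1$.

## 3 Algorithm

The algorithm is that of [7], and the analysis is the usual batching argument [1]. We use the fact that EXP3 has expected regret at most $3\sqrt{Jn\ln n}$ over $J$ rounds with $n$ arms and rewards in $[0,1]$ [2].

Let $\Lambda=(\tau n\ln n)^{1/3}T^{2/3}$. We may assume $T>10\Lambda$, since the regret never exceeds $T$. Divide time into epochs of $B=\lfloor\tau T/\Lambda\rfloor\ge10\tau$ rounds. In each epoch the seller announces a single positive price, chosen by EXP3. He reports to EXP3 the revenue of the epoch's last $B-2\tau$ rounds, divided by $B$.

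*Proof of Theorem 1.* By (1), the report for price $p$ is $\frac1B\sum g_t(p)\in[0,1]$, summed over those rounds. So EXP3 faces a fixed reward sequence. The unreported rounds, including any incomplete last epoch, number at most $2\tau T/B+B$, and each adds at most 1 to the regret. The regret is therefore at most

$$3\sqrt{BTn\ln n}+\frac{2\tau T}{B}+B\le3\Lambda+3\Lambda+\Lambda.\qquad\square$$

## 4 Lower Bound

We let the price 1 compete with the price $q=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. A hidden sign decides which is slightly better. Lemma 4 shows that moving between the two prices costs revenue. Lemma 5 shows that the seller cannot learn the sign without moving.

Fix a seller, and let $\mathcal R$ be his worst-case regret. First note that

$$\mathcal R\ge\tau/6.\tag{2}$$

To see this, take two streams of impatient buyers, one with all values 1 and one with all values $q$. The first $\tau$ prices are posted without feedback, and each loses at least $1/3$ on one of the streams. No round has negative regret on either stream, so $2\mathcal R\ge\tau/3$.

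### 4.1 The Buyers

Group the rounds into blocks of length $B=\lceil\tau/2\rceil$, so that round $t$ lies in block $j(t)=\lceil t/B\rceil$. Let $N=j(T)+1$. Since $N\le4T/\tau$, it has at most $L$ binary digits.

Let $\rho(i)$ be $i$ with its lowest binary 1 replaced by 0. Following [6], define

$$X_0=0,\qquad X_i=X_{\rho(i)}+\xi_i\quad(1\le i\le N),$$

where the $\xi_i$ are independent $\mathcal N(0,1/L)$ variables. Each $X_i$ is a centered Gaussian of variance at most 1, so $\Pr(|X_i|>2)\le\frac1{20}$.

Let $r(x)$ equal $\frac3{10}$ for $x\le-3$, equal $\frac13$ for $x\ge3$, and be linear in between, where its slope is $\frac1{180}$. For $\epsilon\in(0,1]$ and $\theta=\pm\epsilon$, put

$$h_t=r(X_{j(t)+1}+\theta),\qquad \ell_t=r(X_{j(t)}).$$

Note that $h_t\le\frac13<\ell_t/q\le1$. Buyer $t$ is generated from an independent uniform $U_t\in[0,1]$:

$$v_t=\begin{cases}1&\text{if }U_t\le h_t,\\ q&\text{if }h_t<U_t\le\ell_t/q,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad \tau_t=\begin{cases}\tau&\text{if }U_t\le\frac13,\\ 0&\text{otherwise.}\end{cases}$$

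Given $X$, the fixed prices 1 and $q$ earn $h_t$ and $\ell_t$ from her in expectation. We write $\Pr_\pm$ and $\mathbb E_\pm$ for the two choices of $\theta$.

The prices $p_t,\dots,p_{t+\tau}$ are posted before buyer $t$ acts, so $U_t$ is independent of these prices and $X$ jointly. Patient buyers have value at least $q$, and impatient buyers have value at most $q$. This gives three types of round.

| Type | Condition | Buyer $t$ pays her best price if, and otherwise pays nothing | Expected payment |
|---|---|---|---|
| high | $p_t,\dots,p_{t+\tau}>q$ | $U_t\le h_t$ | $\le h_t$ |
| low | $p_t\le q$ | $U_t\le\ell_t/q$ | $\le\ell_t$ |
| idle | neither | $U_t\le\frac13$ | $\le\frac q3\le\ell_t-\frac2{15}$ |

Let $K$ be the number of maximal runs of consecutive high rounds.

### 4.2 The Cost of Changing Prices

Call a round *wrong* if $\theta>0$ and it is not high, or if $\theta<0$ and it is high. Let $W$ count the wrong rounds $t$ with $|X_{j(t)+1}|\le2$.

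**Lemma 4.** *For either sign, $\;2\mathcal R\ge\frac{\epsilon}{180}\,\mathbb E_\pm W+\frac{\tau}{10}\,\mathbb E_\pm K$.*

*Proof.* If a high run other than the last ends at $t$, then $p_{t+1},\dots,p_{t+\tau}>q\ge p_{t+\tau+1}$, so the next $\tau$ rounds are idle. Thus there are at least $\tau(K-1)$ idle rounds.

The seller's revenue is at most the sum of the buyers' payments. Compare it with price 1 when $\theta>0$ and with price $q$ when $\theta<0$. The table gives

$$\mathcal R\ge\mathbb E_\pm\Big[\pm\sum_{t\text{ wrong}}(h_t-\ell_t)+\frac{2\tau}{15}(K-1)\Big].$$

Now split

$$h_t-\ell_t=\big[r(X_{j(t)+1}+\theta)-r(X_{j(t)+1})\big]+\big[\ell_{t+B}-\ell_t\big].$$

The first bracket is zero or has the sign of $\theta$, and its magnitude is $\epsilon/180$ when $|X_{j(t)+1}|\le2$. The second telescopes: its sum over any interval of rounds has magnitude at most $B(\frac13-\frac3{10})\le\tau/30$. The wrong rounds form at most $K+1$ intervals, so

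$$\mathcal R\ge\mathbb E_\pm\Big[\frac{\epsilon W}{180}-\frac{\tau(K+1)}{30}+\frac{2\tau(K-1)}{15}\Big]=\mathbb E_\pm\Big[\frac{\epsilon W}{180}+\frac{\tau K}{10}\Big]-\frac\tau6 .$$

Adding (2) finishes the proof. $\square$

### 4.3 The Information from Changing Prices

**Lemma 5.** *For every $t$, $\;\big|\Pr_+(t\text{ is high})-\Pr_-(t\text{ is high})\big|\le\epsilon L\sqrt{2\,\mathbb E_+K}$.*

*Proof.* Let $\omega$ consist of $U_1,\dots,U_T$ and the seller's coins, and condition on it. Say that a high round $t$ *reads* index $j(t)+1$, a low round reads $j(t)$, and an idle round reads nothing. A low round that follows a high round comes at least $\tau+1\ge2B$ steps later. Hence the indices read never decrease, and no index is read by both types of round.

Let $a_i=1$ if a high round reads $i$, and $a_i=0$ otherwise. Put $Y_i=X_i+\theta a_i$. By the table, in a round that reads $i$, the amount and date of the payment are determined by $\omega$, the posted prices and $Y_i$. In an idle round, $\omega$ and the prices suffice.

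So from $\omega$ and $Y_1,\dots,Y_{i-1}$ we can replay the game, without knowing $\theta$, until it ends or a round is about to read an index $\ge i$. This determines $a_i$. In particular, by induction, $Y_1,\dots,Y_{i-1}$ depend on $\xi$ only through $\xi_1,\dots,\xi_{i-1}$. Moreover,

$$Y_i=Y_{\rho(i)}+\theta\,(a_i-a_{\rho(i)})+\xi_i .$$

Given $\omega$ and $Y_1,\dots,Y_{i-1}$, the two laws of $Y_i$ are therefore Gaussians of variance $1/L$. They coincide if $a_i=a_{\rho(i)}$, and otherwise their means differ by $2\epsilon$. By the chain rule, the relative entropy between the two laws of $(\omega,Y)$ is

$$\mathrm{KL}=2\epsilon^2L\;\mathbb E_+\#\{i:a_i\ne a_{\rho(i)}\}.$$

There are at most $2K$ indices $k$ with $a_k\ne a_{k-1}$, and if $a_i\ne a_{\rho(i)}$ then the interval $(\rho(i),i]$ contains one of them. These intervals have at most $L$ different lengths, and those of equal length are disjoint. So the count is at most $2KL$, and $\mathrm{KL}\le4\epsilon^2L^2\,\mathbb E_+K$.

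The type of round $t$ is the same function of $(\omega,Y)$ under both signs. Pinsker's inequality bounds the difference of probabilities by $\sqrt{\mathrm{KL}/2}$. $\square$

### 4.4 Proof of Theorem 2

Take $\epsilon=\frac1{13L}\sqrt{\tau/\mathcal R}$, which is less than 1 by (2). Lemma 4 gives $\mathbb E_+K\le20\mathcal R/\tau$, so the bound in Lemma 5 is at most $\sqrt{40}/13<\frac12$. Thus $\Pr_+(t\text{ is wrong})+\Pr_-(t\text{ is wrong})\ge\frac12$ for every $t$, and

$$\mathbb E_+W+\mathbb E_-W\ge\Big(\frac12-\frac2{20}\Big)T=\frac{2T}5 .$$

Summing Lemma 4 over the two signs yields $4\mathcal R\ge\epsilon T/450$, that is,

$$\mathcal R^{3/2}\ge\frac{\sqrt\tau\,T}{23400\,L}.$$

Since $23400<900^{3/2}$, the theorem follows. $\square$

## 5 Necessity of the Logarithm

This section shows that Theorem 2 cannot be strengthened. In MAB with switching costs, rewards in $[0,1]$ are fixed in advance and the player sees only the reward of the arm played. The *switching-cost regret* is the expected regret against the best arm plus the expected number of switches. Theorem 3 follows by combining the next two lemmas.

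**Lemma 6.** *If some $n$-armed player guarantees switching-cost regret at most $\mathcal V$ over $\lceil T/(2\tau+1)\rceil$ rounds, then some seller guarantees regret at most $e(2\tau+1)\mathcal V$.*

**Lemma 7** (Gan [8], two arms). *For $T\ge2$, some two-armed player guarantees switching-cost regret $O((T/\ln T)^{2/3})$ over $T$ rounds.*

### 5.1 From Pricing to MAB with Switching Costs

We pass on only a random part of the feedback, in the spirit of [10].

*Proof of Lemma 6.* The arms are the positive prices. Let $w=2\tau+1$, and mark each integer independently with probability $1/w$. Call round $t$ *sampled* if it is marked and the preceding $2\tau$ integers are not. This has probability $\kappa=\frac1w(1-\frac1w)^{w-1}\in[\frac1{ew},\frac1w]$, and at most $\lceil T/w\rceil$ rounds are sampled.

Let $A_t$ be the player's current arm at the start of round $t$, with $A_t=A_1$ for $t\le0$. The seller posts $p_{t+\tau}=A_t$. Only in sampled rounds does he give $R_t$ to the player and ask for its next arm.

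In a sampled round $A_{t-2\tau}=\dots=A_t$, so $R_t=g_t(A_t)$ by (1). Given the marks, the player thus faces a fixed reward sequence, which we pad with zeros. Also, $A_{t-2\tau}$ is independent of whether $t$ is sampled. If $\sigma$ counts the switches, then for every positive price $p$,

$$\kappa\,\mathbb E\sum_{t=1}^T\big(g_t(p)-g_t(A_{t-2\tau})\big)+\mathbb E\sigma\le\mathcal V .$$

By (1), $R_t=g_t(A_{t-2\tau})$ in all but at most $2\tau\sigma\le\sigma/\kappa$ rounds. Hence the seller's regret is at most $\mathcal V/\kappa$. $\square$

### 5.2 A Two-Armed Player

We use two devices from [8]: weighting observations by their distance from a random switch, and a reward-dependent switch whose profit pays for the estimator's variance (see also [4]). Giving the second device its own cell keeps the two from interfering. The logarithmic part of our potential is a stabilizer of the kind used in [3].

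*Proof of Lemma 7.* Name the arms $\pm1$, let $f_t^\pm$ be their rewards, and put $d_t=f_t^+-f_t^-$ and $D=\sum_td_t$. Define the *gain* of the actions $y_t$ as $G=\sum_ty_td_t$. The regret, without switches, is $\frac12(|D|-\mathbb EG)$. Set

$$J=\lceil(T/\ln T)^{2/3}\rceil,\quad\lambda=\ln J,\quad\eta=\lambda/\sqrt J,\quad M=\lceil J^{1/4}\rceil,\quad m=2M+1,$$

and $H=\sum_{k=1}^M1/k\ge\lambda/4$. We may take $T$ large enough that $\lambda\ge1$ and $32\eta\lambda m\le1$. After padding with zero rewards, divide time into $J$ epochs, each made of $m$ cells of $s=\lceil T/(Jm)\rceil$ rounds. An epoch has length $b=ms=O(T/J)$.

**Testing an epoch.** Index its cells modulo $m$. Let $F_i^\pm$ be the mean rewards in cell $i$, and put $\delta_i=F_i^+-F_i^-$, $\mu=\frac1m\sum_i\delta_i$ and $V=\frac1m\sum_i\delta_i^2$.

A *test* draws a uniform cell $u$. It plays $+1$ in cells $u+1,\dots,u+M$ and $-1$ in cells $u-M,\dots,u-1$. In cell $u$ it starts with a uniform arm. After one uniformly chosen round $t$ of that cell, it keeps the arm with probability equal to the reward just seen, and otherwise changes it.

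Given $u$ and $t$, the later actions in cell $u$ have mean $d_t$, and the earlier ones, including round $t$, have mean zero. The expected gain in that cell is thus $\frac1s\sum_{t<t'}d_td_{t'}\ge\frac12(s\delta_u^2-1)$. The other cells contribute zero on average over $u$. So a test has expected gain at least $\frac12(sV-1)$.

The test outputs

$$Z=\frac1H\sum_{k=1}^M\frac{F^+_{u+k}-F^-_{u-k}}k=\frac1H\sum_{k=1}^M\frac{\delta_{u+k}}k+\frac1H\sum_{k=1}^M\frac{F^-_{u+k}-F^-_{u-k}}k .$$

Then $|Z|\le1$ and $\mathbb EZ=\mu$. The first term on the right has second moment at most $V$, by convexity.

The last sum applies to $F^-$ a circulant matrix whose eigenvalues have the form $2\mathrm i\sum_{k\le M}\sin(k\phi)/k$. These have modulus below 10. Indeed, for $0<\phi\le\pi$, the terms of the sine sum with $k\le1/\phi$ total at most 1, and by Abel summation the rest total at most $\phi/\sin(\phi/2)\le\pi$ in absolute value. Parseval's identity now gives

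$$\mathbb EZ^2\le2V+200/H^2 .$$

**Choosing when to test.** Keep a score $S$, initially 0, and write

$$z=1+|S|,\qquad\gamma(S)=\max\{z^{-2},(\lambda z)^{-1}\}.$$

In each epoch, with probability $\gamma=\gamma(S)$, run a test and add $\eta Z/\gamma$ to $S$. Otherwise play $\operatorname{sign}S$ throughout the epoch. There are at most $5J$ switches in total.

The potential $\Psi(S)=\int_0^{|S|}(1-\gamma(x))\,dx$ is convex, and its derivative $\Psi'(S)=(1-\gamma)\operatorname{sign}S$ is Lipschitz. It satisfies

$$\Psi(S)\ge|S|-1-\frac{\ln z}{\lambda},\qquad\Psi''(S)\le\frac{2\gamma}{z}\ \text{ almost everywhere}.$$

An update moves $S$ by at most $\eta\lambda z\le z/2$, so $\Psi''\le16\gamma/z$ along the move. Conditioned on the past, Taylor's theorem gives

$$\mathbb E\,\Delta\Psi\le\eta\mu\Psi'(S)+\frac{8\eta^2}z\,\mathbb EZ^2\le\eta\mu\Psi'(S)+16\eta^2\lambda\gamma V+\frac{1600\eta^2}{H^2}.$$

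The epoch's expected gain is at least $b\mu\Psi'(S)+\frac12\gamma sV-\frac12$. Since $32\eta\lambda m\le1$, this is at least

$$\frac b\eta\,\mathbb E\,\Delta\Psi-\frac{1600\eta b}{H^2}-\frac12 .$$

The final score has mean $\eta D/b$, whose magnitude is at most $\eta J\le J-1$. By Jensen's inequality, its expected potential is at least $\eta|D|/b-2$. Summing over the epochs,

$$|D|-\mathbb EG\le\frac{2b}\eta+\frac{1600\eta bJ}{H^2}+\frac J2=O\Big(\frac T{\lambda\sqrt J}+J\Big)=O(J).\qquad\square$$

## 6 Discussion

The qualitative conclusion of [7] stands: one day of patience raises the exponent of the regret from $1/2$ to $2/3$. The proof of Theorem 2 also applies unchanged if the seller learns each buyer's patience and payment at the end of her arrival day.

Theorem 2 is tight for every fixed grid, not only for $n=2$. Gan [8, Theorem 1] gives an $n$-armed player with switching-cost regret $O\big(n^{1/3}(T/\log(2+T/n))^{2/3}\big)$. Lemma 6 turns it into a seller with regret

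$$O\Big((n\tau)^{1/3}\big(T/\log(2+T/(n\tau))\big)^{2/3}\Big).$$

We have not determined the exact rate when $n$ grows with $T$. By [10], it can exceed the bound of Theorem 2 only by logarithmic factors.
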